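# The Optimal Speed-up of Speculative Decoding with Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding lets a language model emit several tokens per call by checking a tree of $k$ drafted tokens. For two token-by-token verification rules, Kobus and Gündüz bounded the expected number of tokens by $(\log|\Omega|+\log(k+1))/\mathbf H[R]$, where $\Omega$ is the vocabulary and $\mathbf H[R]$ is the entropy of the rule's acceptance distribution. We determine what replaces $\mathbf H[R]$ when both the tree and the verifier are optimized, in a Markov model with independent drafting errors. The best token-by-token decoder generates $\log k/h+O(1)$ tokens, where $h$ is a functional representation entropy that can be smaller than $\mathbf H[R]$ by any factor. If the verifier may read $\ell$ levels ahead, the optimum is

$$\frac{\log k}{D+\frac{\log\ell+O(1)}{2\ell}}+O(\log\ell),$$

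uniformly in $k$ and in large $\ell$, where $D$ is the KL divergence rate between target and draft. In particular, no bounded lookahead attains the known ceiling $\log k/D$.

## 1 Introduction

A large language model needs one sequential call for each token it samples. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces the number of calls and leaves the output distribution unchanged. A round has three stages:

1. **Drafting:** a cheap model $Q$ proposes a tree of $k$ tokens.
2. **Evaluation:** one call of the target $P$ returns its next-token distribution at every node.
3. **Verification:** a path in the tree is emitted, followed by one more token.

The speed-up is the expected number of tokens emitted in a round.

Kobus and Gündüz (2025) related this process to channel simulation. They studied greedy speculative decoding (GSD) and exponential race speculative decoding (ERSD). Writing $R$ for the law of the position of the accepted candidate, their main theorem states that

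$$\mathbf E[\#\text{ generated tokens}]\le\frac{\log|\Omega|+\log(k+1)}{\mathbf H[R]}.\tag{1}$$

The constant $\mathbf H[R]$ belongs to a particular rule, and they relate it to the KL divergence up to an additive gap of several bits. This leaves open how fast the best token-by-token decoder is. It also leaves open a question they raise, namely how much is gained by deciding several tokens jointly.

We treat both questions by classifying verifiers according to their *lookahead*, the number of levels of the evaluated tree that they read before committing to a token. Our contributions are:

- The optimal speed-up of token-by-token decoding up to an additive constant, over all lossless verifiers and all randomized trees (Theorem 4.1).
- Matching upper and lower bounds for lookahead $\ell$, which fix the denominator up to $O(1/\ell)$ and contain no $\log|\Omega|$ term (Theorem 4.2).
- An explicit decoder that attains the lower bound using only samples from $Q$ on a tree of fixed shape.

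Logarithms are natural. We write $u\|v$ for concatenation, $|v|$ for length, $v_{:i}$ for the prefix of length $i$, and $v\succeq u$ if $u$ is a prefix of $v$. The letter $C$ denotes a constant that depends only on the model and may change between lines.

## 2 Speculative decoding

Fix a finite vocabulary $\Omega$ with $|\Omega|\ge2$ and a prompt of length at least $m$. A *node* is a continuation $v\in\Omega^*$, and the root $\varnothing$ is the empty continuation. The *row* $P_v$ is the target's next-token distribution at $v$.

A drafter that knew the rows could sample the target itself, so a limit for all decoders must specify what is unknown. We use the independent-row model of Pankratov and Alistarh (2025) and Pan (2026), with Markov dependence on the context. The rows are independent random probability vectors. The law $\pi_v$ of $P_v$ depends only on the last $m$ tokens and is known to the drafter. We set $Q_v=\mathbf EP_v$ and assume throughout:

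**(N)** For all $v$ and $y$, the law of $P_v(y)$ restricted to $(0,1]$ is neither zero nor concentrated at one point.

For a softmax target, (N) says that the drafter knows no target probability exactly. It implies $Q_v(y)>0$, so $Q$ is an irreducible Markov chain on $\Omega^m$. Let $\mu$ be its stationary law, and put

$$D=\sum_{\sigma\in\Omega^m}\mu(\sigma)\,\mathbf E\,\mathbf D_{KL}[P_\sigma\|Q_\sigma]>0 .$$

For $v\succeq u$, let $L(u,v)$ be the product of the ratios $P_z(y)/Q_z(y)$ over the edges $z\to z\|y$ from $u$ to $v$. Let $\Lambda\ge1$ be such that all these ratios are at most $e^\Lambda$.

A **decoder with budget $k$ and lookahead $\ell$** has a random seed $Z$, independent of the rows, and works as follows.

- From $Z$ it builds a prefix-closed set $T$ consisting of the root and at most $k$ other nodes.
- It emits $Y_1,\dots,Y_N$, where $N$ is the first $n$ with $Y_{:n}\notin T$.
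- The token $Y_{n+1}$ is a function of $Z$ and of the rows $P_v$ with $v\in T$ and $|v|\le n+\ell$.

Extend the output beyond $N$ by sampling directly from the target. The decoder is *lossless* if, conditionally on all rows, the extended sequence has the target law. Let $G_\ell(k)$ be the supremum of $\mathbf EN$ over lossless decoders.

A verifier that stops inside $T$ can be continued by direct sampling, so such verifiers are covered. The decoder may also use any fixed draft model in place of $Q$. GSD, ERSD and the tree verifier of Miao et al. (2024) have $\ell=0$. Block verification (Sun et al., 2024) and the method of Hu and Huang (2024) read ahead.

The closest work after (1) is that of Pankratov and Alistarh (2025) and Pan (2026). The former show that deterministic trees give $\log k$ divided by the target's entropy, to first order, when the drafter knows the rows. Pan obtains $\log k$ divided by a cross-entropy for priority trees and sampled lists. With independent rows, he shows that this rate is optimal in a class of token-by-token list verifiers, which excludes shared randomness as used by ERSD. He also gives the first-order ceiling $\log k/D$ for lossless verification. Our upper bounds allow arbitrary shared randomness, lie strictly below that ceiling for every fixed $\ell$, and come with matching constructions. The idea of shaping the tree according to randomness drawn in advance is due to Zeng and Zanette (2026). Theorem 4.1 identifies the most that it can achieve.

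In information theory, Sriramu and Wagner (2024) and Flamich et al. (2025) showed that simulating a block of $n$ uses of a nonsingular channel has redundancy $\frac12\log n$ to leading order. This is the origin of our factor $\frac12$, and (N) is a form of their nonsingularity condition. A block converse does not bound a verifier whose window slides, and the two can differ greatly. In lossless source coding, redundancy decays exponentially with delay but only polynomially with block length (Shayevitz et al., 2014). We show that sliding windows bring no such gain here.

## 3 Stopped Rejection Sampling

A natural way to use lookahead is to select a whole block of tokens by channel simulation. However, the verifier knows only the rows on the tree, and the residual distribution after rejecting a block depends on rows outside it.

We avoid residuals by ending each block when its likelihood ratio crosses a threshold, much as a Tunstall phrase ends when its probability does. The ratio is then bounded, so ordinary rejection sampling is exact. Its success probability does not depend on the rows.

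Put $b^*=D\ell(1-1/\log\ell)$, with $\ell\ge3$.

**Algorithm 1.** Call $\mathrm{Draft}(\varnothing,k)$, evaluate the tree, and verify the block at the root.

*$\mathrm{Draft}(u,B)$ creates a block at node $u$ with budget $B$:*

1. Set $b=\min\{b^*,\log B-3\log\ell\}$. If $b\le0$, return.
2. Set $M=e^{b+\Lambda}$ and
$$p_j=\tfrac1M\big(1-\tfrac1M\big)^{j-1}\quad(j\ge1),\qquad w_i=\frac{e^{-|i-b/D|/\sqrt\ell}}{4\sqrt\ell}\quad(1\le i\le\ell+1).$$
3. For each $j$ with $Bp_j\ge2(\ell+1)$, sample a path $x^j$ of $\ell+1$ tokens from $Q$ after $u$ and add it to the tree. Call this *trial $j$*.
4. For each such $j$ and each $i$, call $\mathrm{Draft}(u\|x^j_{:i},\,Bp_jw_i/2)$ with fresh randomness.

*To verify a block at $u$, examine its trials in order:*

1. Let $\tau$ be the first $i$ with $\log L(u,u\|x^j_{:i})>b$, or $\ell+1$ if there is none.
2. With probability $L(u,u\|x^j_{:\tau})/M$, accept: emit $x^j_{:\tau}$ and move to the block created for $(j,\tau)$.
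3. If no trial is accepted, sample directly from the target until the output leaves the tree.

**Lemma 3.1.** *Fix the rows and imagine a block with infinitely many trials. The first accepted index $J$ satisfies $\Pr\{J=j\}=p_j$. It is independent of the accepted string, which is distributed as the target's continuation stopped at $\tau$. Algorithm 1 is lossless, has lookahead $\ell$, and drafts at most $k$ tokens.*

The proof is in Appendix C. A block yields about $b/D$ tokens. It uses $b+O(1)$ nats of budget for the choice of trial. It uses another $\frac12\log\ell+O(1)$ because the drafter knows the end of the block only to within $\sqrt\ell$ positions.

## 4 Optimal Speed-up

What is the best constant in (1)? We begin with $\ell=0$. For a row law $\pi$, define

$$h(\pi)=\min\mathbf E[-\log W(Y)].\tag{2}$$

The minimum is over triples $(P,W,Y)$ in which $P\sim\pi$, $W$ is a random probability vector independent of $P$, and $\Pr\{Y=y\mid P\}=P(y)$. Taking $W$ to be a posterior distribution shows that $h(\pi)$ is the least $\mathbf H[Y\mid Z]$ over seeds $Z$ independent of $P$. This is the quantity bounded by the strong functional representation lemma (Li and El Gamal, 2018). Put $h=\sum_\sigma\mu(\sigma)h(\pi_\sigma)$.

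**Theorem 4.1 (Token-by-token optimum).** *There are constants $C$ and $C_0$, with $C_0=0$ when $m=0$, such that for all $k\ge1$,*

$$\frac{\log(k+1)}h-C\ \le\ G_0(k)\ \le\ \frac{\log|\Omega|+\log(k+1)+C_0}h .$$

The proof is in Appendix D. To compare with (1), let $m=0$ and let $R$ be the acceptance distribution of GSD or ERSD, averaged over the unknown row. Choosing $W(y)=R(\text{position of }y)$ in (2) gives $h\le\mathbf H[R]$. When this inequality is strict, our decoder exceeds the right side of (1) for large $k$. Section 5 shows that the ratio can be arbitrarily large.

Our main result covers verifiers that read ahead.

**Theorem 4.2 (Lookahead law).** *There are constants $C$ and $\ell_0$ such that for all $\ell\ge\ell_0$ and all $k\ge1$,*

$$\frac{\log(k+1)}{D+\frac{\log\ell+C}{2\ell}}-C\log\ell\ \le\ G_\ell(k)\ \le\ \frac{\log(k+1)}{D+\frac{\log\ell-C}{2\ell}}+C\log\ell .$$

*The lower bound is attained by Algorithm 1.*

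The two bounds are proved in Appendices B and C. The constants depend only on $D$, $\Lambda$, and the quantities $\psi$ and $\eta$ of Appendix A, which measure memory and nondegeneracy. They do not otherwise depend on $|\Omega|$.

Since $G_\ell$ is nondecreasing in $\ell$, no fixed lookahead attains the slope $1/D$. If $\ell\to\infty$ and $\ell=o(\log k)$, then

$$\frac{\log k}D-G_\ell(k)=(1+o(1))\frac{\log k\,\log\ell}{2D^2\ell}.$$

As $\varepsilon\to0$, the lookahead that is necessary and sufficient for slope $(1-\varepsilon)/D$ is therefore $(1+o(1))\log(1/\varepsilon)/(2D\varepsilon)$.

The upper bound rests on a statement about random weights on a tree. Let $T$ be a finite rooted tree whose vertices carry independent random *marks*. The mark of a vertex determines nonnegative weights of mean one on the edges to its children. Write $L(u,v)$ for the product of the weights from $u$ to $v$, and $L(v)$ when $u$ is the root. Assume that for every downward path of $n\ge1$ edges and every interval $I$ of length one,

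$$\mathbf E[L(u,v);\ \log L(u,v)\in I]\le c/\sqrt n.\tag{3}$$

A *walk with lookahead $\ell$* starts at the root $V_0$. Each $V_n$ is either a child of $V_{n-1}$ or an absorbing state $\dagger$, and is a function of the marks at depths less than $n+\ell$. Set $L(\dagger)=0$.

**Lemma 4.3 (Cost of commitment).** *There are $C_1$ and $\ell_1$, depending only on $c$, such that for $\ell\ge\ell_1$ and $\rho=(\log\ell-C_1)/(2\ell)$, every such walk satisfies*

$$\mathbf E\sqrt{L(V_n)}\le\sqrt{\ell\,|T|}\;e^{-\rho n/2}\qquad(n\ge0).$$

The proof uses fractional moments and size-biasing, which are classical tools for multiplicative cascades (Kahane and Peyrière, 1976). It tracks the predicted total weight below the walk. The key step is a dichotomy: either this weight falls by a factor of about $\sqrt\ell$ in about $\ell$ steps, or it falls by nearly $\ell$ in at most $3\ell/2$ steps.

Two corollaries, proved in Appendix E, connect these results to (1).

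**Corollary 4.4 (Best Tunstall constant).** *Let $m=0$, and let $h_\ell$ be the largest constant such that $G_\ell(k)\le(\log|\Omega|+\log(k+1))/h_\ell$ for all $k\ge1$. Then $G_\ell(k)/\log k\to1/h_\ell$ for every $\ell$. Moreover $h_0=h$, and*

$$h_\ell=D+\frac{\log\ell}{2\ell}+O(1/\ell)\qquad(\ell\to\infty).$$

The lookahead law also holds when the target is fixed and the drafter is restricted to sampling. Let $P$ and $Q>0$ be distributions on $\Omega$, with $P/Q$ not constant on the support of $P$. A *sampled-tree decoder* fixes a tree with $k$ non-root vertices and fills them with independent samples from $Q$. It walks down from the root, and emits the tokens it passes and then one more token.

Such a decoder is lossless if its output, continued by samples from $P$, is i.i.d. with law $P$. It has lookahead $\ell$ if the choice of the vertex at depth $n$, or the decision to stop instead, uses only private randomness and tokens at depth at most $n+\ell$.

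**Corollary 4.5 (Sampled trees).** *The optimal speed-up of lossless sampled-tree decoders with lookahead $\ell$ satisfies both bounds of Theorem 4.2, with $D=\mathbf D_{KL}[P\|Q]$.*

## 5 Example

Let $\Omega=\{0,1\}$, $m=0$ and $0<\delta<\frac12$. Let $P_v(0)$ be $\frac12+\delta$ or $\frac12-\delta$ with equal probability, so that $Q$ is uniform. Write $H_2$ for the binary entropy.

For either row, both GSD and ERSD accept their first candidate with probability $1-\delta$. Thus $\mathbf H[R]=H_2(\delta)\sim\delta\log(1/\delta)$ as $\delta\to0$. Also $D=\log2-H_2(\frac12+\delta)\sim2\delta^2$.

We claim that $h=2\delta\log2$. Given a seed $Z$, let $a_+$ and $a_-$ be the conditional probabilities of $Y=0$ under the two rows. Then $\mathbf E(a_+-a_-)=2\delta$, and

$$H_2\Big(\frac{a_++a_-}2\Big)\ge|a_+-a_-|\log2 .$$

Hence $h\ge2\delta\log2$. Equality holds when $Z$ is uniform on $[0,1]$ and $Y=0$ exactly if $Z<P(0)$.

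The coefficients of $\log k$ are as follows.

| $\delta$ | Bound (1), $1/\mathbf H[R]$ | Best token-by-token, $1/h$ | Limit $\ell\to\infty$, $1/D$ |
|---|---|---|---|
| 0.1 | 3.08 | 7.21 | 49.7 |
| 0.01 | 17.9 | 72.1 | 5000 |

Both $\mathbf H[R]/h$ and $h/D$ tend to infinity as $\delta\to0$.

## 6 Limitations

Theorems 4.1 and 4.2 assume that the rows are independent given the drafter's information. They do not cover errors that the drafter could learn from earlier target calls. The constants are not optimized, and we report no experiments on language models, so we claim no gain at practical budgets.

The quantity $h$ is given by an optimization and has no general closed form here. The $O(1/\ell)$ term of $h_\ell$ is not identified. Once $\ell$ is of order $\log k$, the additive error in Theorem 4.2 is as large as the correction it describes.

## 7 Conclusion

The Tunstall bound of Kobus and Gündüz has a best possible constant for each amount of lookahead. Without lookahead it is the functional representation entropy of the target. With lookahead $\ell$ it is $D+(\log\ell+O(1))/(2\ell)$. Stopped rejection sampling attains this value, and no other choice of tree or verifier improves it by more than $O(1/\ell)$.

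## Appendix A: Likelihood ratios

Let $Y$ have the target law given the rows, and put $S_n=\log L(\varnothing,Y_{:n})$. Let $\mathcal G_n$ be generated by $Y_{:n}$ and the rows at its strict prefixes.

For a function $f$ on $\Omega^m$, irreducibility gives a solution $\psi_f$ of the Poisson equation

$$f(v)+\sum_yQ_v(y)\psi_f(v\|y)-\psi_f(v)=\sum_\sigma\mu(\sigma)f(\sigma).\tag{4}$$

Here functions of a node depend on its last $m$ tokens. For $m=0$ we take $\psi_f=0$. Let $\psi$ be the solution for $f(v)=\mathbf E\,\mathbf D_{KL}[P_v\|Q_v]$.

**Lemma A.1.** *The following hold uniformly in the prompt.*

- *(a) $\mathbf E(S_n-nD)^4\le Cn^2$.*
- *(b) For a bounded $\mathcal G$-stopping time $\tau$, $|\mathbf E(S_\tau-D\tau)|\le C$ and $\mathbf E(S_\tau-D\tau)^2\le C(1+\mathbf E\tau)$.*
- *(c) For $b\ge0$ and $0\le\theta\le1$, $\sum_{n\ge0}\Pr\{S_n+\theta n\le b\}\le b/(D+\theta)+C$.*

*Proof.* The conditional probability of $Y_{:n}=v$ depends only on the rows at strict prefixes of $v$. So given $\mathcal G_n$, the row at $Y_{:n}$ has its prior law and $Y_{n+1}$ is drawn from it. By (4), $S_n-nD+\psi(Y_{:n})$ is a martingale.

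An increment of $S$ is at most $\Lambda$. It is at most $-x$ with conditional probability at most $\sum_ye^{-x}Q_v(y)=e^{-x}$. The martingale increments therefore have bounded conditional fourth moments.

Part (a) follows from Burkholder's inequality in the form $\|\sum_i\Delta_i\|_4^2\le C\sum_i\|\Delta_i\|_4^2$, valid for martingale differences $\Delta_i$. Part (b) follows from optional stopping and orthogonality of the increments.

For (c), let $\tau$ be the first $n$ with $S_n+\theta n>b$. Up to time $\tau$ this process is at most $b+\Lambda+1$. Applying (b) to $\tau\wedge n$ and letting $n\to\infty$ gives $\mathbf E\tau\le b/(D+\theta)+C$. A return to $(-\infty,b]$ at time $\tau+j$ requires $S_{\tau+j}\le S_\tau$. By (a), restarted at $\tau$, this has probability at most $C/j^2$. Summing over $j$ completes the proof. ∎

**Lemma A.2.** *Under (N), the ratios $L(u,v)$ satisfy (3).*

*Proof.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that each of $n$ independent variables puts mass at most $1-\eta$ on every closed interval of length $\eta$. Then their sum puts mass at most $c_0/\sqrt{\eta n}$ on every such interval, for an absolute constant $c_0$.

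Weight the law of the rows by $L(u,v)$, which has mean one. Under the new law, the logarithms of the edge ratios along the path are independent, and by (N) none is constant. Only finitely many laws occur, so a common $\eta>0$ exists. Covering $I$ by $\lceil1/\eta\rceil$ intervals of length $\eta$ gives (3). ∎

## Appendix B: The upper bound

### Proof of Lemma 4.3

We use two elementary facts. First, for a path of $n$ edges and $x>0$, applying (3) to the intervals $[\log x+j,\log x+j+1)$, $j\ge0$, gives

$$\Pr\{L(u,v)\ge x\}\le\frac{2c}{x\sqrt n}.\tag{5}$$

Second, for a nonnegative variable $X$,

$$\Pr\{X\ge x\}\le a/x\ \text{ for all }x>0\quad\Longrightarrow\quad\mathbf E\sqrt X\le\int_0^\infty\min\{1,a/y^2\}\,dy=2\sqrt a.\tag{6}$$

In this proof $C$ depends only on $c$, and $\ell$ is large. We write $v_{:i}$ for the ancestor of $v$ at depth $i$, and $T_v$ for the subtree rooted at $v$.

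**The potential.** Let $\mathcal F_n$ be generated by the marks at depths less than $n+\ell$. Define

$$\Psi_n(v)=\sum_{z\in T_v}\mathbf E[L(z)\mid\mathcal F_n],\qquad\Psi_n(\dagger)=0,\qquad A_n=\Psi_n(V_n).$$

The vertex $V_n$ is $\mathcal F_n$-measurable and $A_{n+1}\le\Psi_{n+1}(V_n)$. So $A_n$ is a nonnegative supermartingale. Also $\mathbf EA_0=|T|$ and $A_n\ge L(V_n)$.

Fix $s$ and condition on $\mathcal F_s$. We may assume $A_s>0$, since otherwise all later $A_n$ vanish almost surely. Set

$$g=\lceil\ell/\log\ell\rceil,\qquad d=\lfloor\ell/8\rfloor,\qquad t=s+\ell,\qquad r=t+g,\qquad r'=r+2d .$$

The marks at depths at least $t$ are independent of $\mathcal F_s$. For a descendant $v$ of $V_s$ with $|v|\ge t$, put $a_v=\Psi_s(v)=L(v_{:t})|T_v|$. The $a_v$ at any one depth sum to at most $A_s$. If $n\ge s$ and $t\le|v|\le n+\ell$, then

$$\Psi_n(v)=L(v_{:t})\,L(v_{:t},v)\,X_{v,n},\tag{7}$$

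where $X_{v,n}$ is a function of the marks in $T_v$ and has mean $|T_v|$.

Let $\Phi$ be the maximum of $\Psi_r(v)$ over descendants $v$ of $V_s$ at depth $r+d$, or zero if there are none. We split according to the $\mathcal F_r$-measurable event

$$\mathcal E=\{A_r>2\Phi,\quad A_s/\ell<A_r\le\ell A_s\}.$$

**Outside $\mathcal E$.** In (7), the factors $L(v_{:t},v)$ and $X_{v,r}$ are independent. By (5), for $|v|=r+d$,

$$\Pr\{\Psi_r(v)\ge x\mid\mathcal F_s\}\le\frac{2c\,a_v}{x\sqrt d}.$$

A union bound over $v$ and (6) give $\mathbf E[\sqrt\Phi\mid\mathcal F_s]\le C\ell^{-1/4}\sqrt{A_s}$. On $\mathcal E^c$,

$$\sqrt{A_r}\le\sqrt{2\Phi}+\sqrt{A_s/\ell}+A_r/\sqrt{\ell A_s}.$$

Since $\mathbf E[A_r\mid\mathcal F_s]\le A_s$, we obtain

$$\mathbf E[\sqrt{A_r};\mathcal E^c\mid\mathcal F_s]\le\alpha\sqrt{A_s},\qquad\alpha=C\ell^{-1/4}.\tag{8}$$

**On $\mathcal E$.** For a descendant $v$ of $V_s$ at depth $r'$, define the weight beside its path,

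$$U_v=\Psi_r(v_{:r})-\Psi_r(v_{:r+d}),$$

and the event $\mathcal B_v=\{A_s/(2\ell)<U_v\le\ell A_s\}$. If $\mathcal E$ occurs and $V_{r'}=v$, then $A_r/2<A_r-\Phi\le U_v\le A_r$, so $\mathcal B_v$ occurs.

Put $L_1=L(v_{:t},v_{:r})$, $L_2=L(v_{:r},v_{:r+d})$ and $L_3=L(v_{:r+d},v)$. Then

$$\Psi_{r'}(v)=L(v_{:t})L_1L_2L_3X_{v,r'},\qquad U_v=L(v_{:t})L_1\tilde U_v,$$

where $\tilde U_v$ and $L_2$ are functions of the marks in $T_{v_{:r}}\setminus T_{v_{:r+d}}$. The four objects $L_1$, $(L_2,\tilde U_v)$, $L_3$ and $X_{v,r'}$ depend on disjoint sets of marks, all at depth at least $t$. They are therefore independent of each other and of $\mathcal F_s$.

The event $\mathcal B_v$ involves neither $L_3$ nor $X_{v,r'}$. Integrating out $L_3$ with (5), and then $X_{v,r'}$, gives

$$\Pr\{\Psi_{r'}(v)\ge x,\ \mathcal B_v\mid\mathcal F_s\}\le\frac{2c\,a_v}{x\sqrt d}\,\mathbf E[L_1L_2;\mathcal B_v\mid\mathcal F_s].$$

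Given $(L_2,\tilde U_v)$, the event $\mathcal B_v$ confines $\log L_1$ to an interval of length $\log(2\ell^2)$. By (3) and $\mathbf EL_2=1$, the last expectation is at most $c(2\log\ell+2)/\sqrt g$. Summing over $v$,

$$\Pr\{A_{r'}\ge x,\ \mathcal E\mid\mathcal F_s\}\le\frac{C(\log\ell)^{3/2}}\ell\cdot\frac{A_s}x .$$

By (6),

$$\mathbf E[\sqrt{A_{r'}};\mathcal E\mid\mathcal F_s]\le\beta\sqrt{A_s},\qquad\beta=C\ell^{-1/2}\log\ell.\tag{9}$$

**Iteration.** Let $n_1=\ell+g$ and $n_2=\ell+g+2d\le3\ell/2$. Since $\rho g\le1$, we have $\alpha e^{\rho n_1/2}\le Ce^{-C_1/4}$. Choose $C_1\ge0$ so that this is at most $\frac12$. Then choose $\ell_1$ so that, for $\ell\ge\ell_1$, both $\rho\ge0$ and $\beta e^{\rho n_2/2}\le\beta\ell^{3/8}\le\frac12$.

We claim that for all $s,n\ge0$,

$$\mathbf E[\sqrt{A_{s+n}}\mid\mathcal F_s]\le e^{-\rho(n-2\ell)/2}\sqrt{A_s}.$$

For $n\le2\ell$ this follows from Jensen's inequality. For $n>2\ell$, use induction on $n$. Apply the hypothesis at time $r$ on $\mathcal E^c$ and at time $r'$ on $\mathcal E$. By (8) and (9), the left side is at most

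$$\big(\alpha e^{\rho n_1/2}+\beta e^{\rho n_2/2}\big)e^{-\rho(n-2\ell)/2}\sqrt{A_s},$$

which proves the claim. Taking $s=0$, and using $\mathbf E\sqrt{A_0}\le\sqrt{|T|}$ and $e^{\rho\ell}\le\sqrt\ell$, proves the lemma. ∎

### Proof of the upper bound in Theorem 4.2

Take a lossless decoder with lookahead $\ell$ and condition on $Z$. Use the rows as marks, and set $V_n=Y_{:n}$ for $n<N$ and $V_n=\dagger$ afterwards. Lemmas A.2 and 4.3 apply. Averaging over $Z$ gives

$$\mathbf E[e^{S_n/2};N>n]\le\sqrt{\ell(k+1)}\,e^{-\rho n/2}.\tag{10}$$

Put $\theta=\rho-1/\ell$, which lies in $[0,1]$ for large $\ell$, and $b=\log(k+1)+3\log\ell$. By (10) and Markov's inequality,

$$\Pr\{N>n\}\le\Pr\{S_n+\theta n\le b\}+\ell^{-1}e^{-n/(2\ell)}.$$

The last terms sum to at most $3$. The decoder is lossless, so Lemma A.1(c) applies to the first terms. Hence

$$\mathbf EN\le\frac{\log(k+1)+3\log\ell}{D+(\log\ell-C_1-2)/(2\ell)}+C.\qquad∎$$

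## Appendix C: The lower bound

### Proof of Lemma 3.1

Fix the rows. The log-ratio of a trial is at most $b$ before time $\tau$, and it grows by at most $\Lambda$ in a step. So the acceptance probability is at most one.

The possible stopped strings form a complete prefix code. A trial draws a given string $x$ of this code and accepts it with probability

$$Q(x\mid u)\,L(u,u\|x)/M=P(x\mid u)/M .$$

Thus each trial succeeds with probability $1/M$, and on success it returns the stopped target continuation. The trials are independent, which gives the claims about $J$.

The drafted trials form a deterministic initial segment of the indices. Conditionally on $J$ lying in it, the emitted string has the stopped target law. Otherwise the verifier samples directly. Induction on the depth of the recursion proves losslessness. The recursion is finite because each call at least halves the budget.

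A block at $u$ reads only rows in the tree at depths up to $|u|+\ell$, so the lookahead is $\ell$. Finally,

$$\sum_iw_i\le\frac{2}{4\sqrt\ell\,(1-e^{-1/\sqrt\ell})}\le1 .$$

By induction, a block with budget $B$ adds at most $\sum_j(\ell+1+Bp_j/2)\le B$ nodes, where the sum is over drafted trials. ∎

### Proof of the lower bound in Theorem 4.2

Let $\ell$ be large.

**One block.** Consider a block with $0<b\le b^*$, and restart $S$ at its first node. By Lemma 3.1, $\tau$ is distributed as the first passage time of $S$ above $b$, capped at $\ell+1$. We have $S_\tau\le b+\Lambda$. Since $b\le D\ell-D\ell/\log\ell$, we also have

$$(b-S_\tau)^+\le(b-S_{\ell+1})^+\le\frac{(S_{\ell+1}-(\ell+1)D)^4}{(D\ell/\log\ell)^3}.$$

Lemma A.1(a) gives $\mathbf E|S_\tau-b|\le C$. Lemma A.1(b) then gives $D\,\mathbf E\tau\ge b-C$ and $\mathbf E|\tau-b/D|\le C\sqrt\ell$. In particular,

$$\mathbf E[-\log w_\tau]\le\tfrac12\log\ell+C .$$

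Write $-\log p_J=b+\Lambda+\Theta$, where $\Theta=-(J-1)\log(1-1/M)$. The geometric law gives $\Pr\{\Theta\ge x\}\le e^{-x}$, so $\mathbf E\Theta\le1$. Since $\log B\ge b+3\log\ell$, the probability that trial $J$ was not drafted is at most $e^\Lambda(2\ell+2)/\ell^3\le1/\ell$.

Let $B'=Bp_Jw_\tau/2$. As $\tau\le\ell+1$, there are constants $C_2,C_3$ such that

$$\mathbf E[\text{tokens accepted in the block}]\ge\frac{b-C_2}D,\qquad\mathbf E\log\frac B{B'}\le b+\tfrac12\log\ell+C_3.\tag{11}$$

**All blocks.** Choose $C_4$ so that, for all large $\ell$,

$$\lambda:=D+\frac{\log\ell+C_4}{2\ell}\ \ge\ D\,\frac{b^*+\frac12\log\ell+C_3}{b^*-C_2}.\tag{12}$$

This is possible because $b^*-C_2\ge D\ell(1-2/\log\ell)$ for large $\ell$.

Let $\Gamma_u(B)$ be the expected number of tokens accepted in the block $\mathrm{Draft}(u,B)$ and its successors. We show by induction on $\lceil\log_2B\rceil$ that, for every $u$,

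$$\Gamma_u(B)\ge f(B):=\frac{\log B-4\log\ell}\lambda .$$

This is trivial for $B\le\ell^4$, so let $B>\ell^4$. If $b=\log B-3\log\ell$, the first bound in (11) suffices once $\log\ell\ge C_2$.

It remains to treat $b=b^*$. Given the rows, the probability of an outcome $(J,\text{accepted string})$ depends only on rows strictly above the new node. The rows at and below that node therefore retain their prior law. If trial $J$ was drafted, the induction hypothesis applies to the next block, whose budget is $B'\le B/2$. If it was not, then $B'<\ell+1$ and $f(B')\le0$. By (11) and (12),

$$\Gamma_u(B)\ge\frac{b^*-C_2}D+\mathbf Ef(B')\ge f(B)+\frac{b^*-C_2}D-\frac{b^*+\frac12\log\ell+C_3}\lambda\ge f(B).$$

Thus $G_\ell(k)\ge f(k)$. Since $\log k\ge\log(k+1)-\log2$, the stated bound follows. ∎

## Appendix D: Token-by-token decoding

We prove Theorem 4.1. The admissible joint laws in (2) form a weakly compact set, and the objective is lower semicontinuous, so the minimum is attained. It is finite, as $W=Q$ is admissible. It is positive, because

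$$\mathbf E[-\log W(Y)]\ge\mathbf H[Y\mid W]\ge I(P;Y\mid W)\ge I(P;Y)>0 .$$

**A preliminary estimate.** Take any lossless decoder with $\ell=0$. For $|v|=n$, let $E_v=\{Y_{:n}=v,\ N>n\}$. This event is determined by $Z$ and the rows at depths less than $n$. So $P_v$ is independent of $(Z,\mathbf 1_{E_v})$.

Losslessness gives

$$\Pr\{Y_{:n+1}=v\|y\mid\text{rows}\}=P_v(y)\Pr\{Y_{:n}=v\mid\text{rows}\}.$$

The same identity holds with both events intersected with $\{N\le n\}$, since $Y_{n+1}$ is then sampled directly. Subtracting gives

$$\Pr\{Y_{n+1}=y\mid P_v,E_v\}=P_v(y).\tag{13}$$

In particular, $Y_{n+1}\sim Q_v$ given $E_v$. Use (4) with $f(v)=h(\pi_v)$, weight it by $\Pr\{E_v\}$, and sum over $v$. The terms in $\psi_f$ telescope, so

$$\Big|\,\mathbf E\sum_{n<N}h(\pi_{Y_{:n}})-h\,\mathbf EN\Big|\le C_0:=\max\psi_f-\min\psi_f.\tag{14}$$

**Upper bound.** An *exit node* is a node outside $T$ whose parent is in $T$. Let $\nu(v)$ count the exit nodes $z\succeq v$. Then $\nu(\varnothing)\le|\Omega|(k+1)$ and $\nu(Y_{:N})=1$.

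For $v\in T$, the probability vector $W_v(y)=\nu(v\|y)/\nu(v)$ is a function of $Z$. By (13), conditionally on $E_v$ the triple $(P_v,W_v,Y_{|v|+1})$ is admissible in (2). Therefore

$$\mathbf E\sum_{n<N}h(\pi_{Y_{:n}})\le\mathbf E\sum_{n<N}-\log W_{Y_{:n}}(Y_{n+1})=\mathbf E\log\nu(\varnothing)\le\log\big(|\Omega|(k+1)\big).$$

Together with (14), this is the upper bound.

**Lower bound.** Fix an optimal triple for each $\pi_\sigma$. For each node $v$, draw an independent $W_v$ from the corresponding marginal. Give the root the budget $B_\varnothing=k+1$. A node with $B_v\ge1$ is put in $T$, and its children receive $B_{v\|y}=(B_v-1)W_v(y)$. By induction, the subtree at $v$ has at most $B_v$ nodes.

At $v\in T$, draw the next token from the conditional law of $Y$ given $(P,W)=(P_v,W_v)$. Given the rows, $W_v$ is independent of the event that $v$ is reached. The token therefore has law $P_v$, so this decoder is lossless and has $\ell=0$.

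Let $\gamma=\frac12\min_\sigma\mathbf E[1-W(Y)]$, computed under the optimal triples. It is positive because each $h(\pi_\sigma)$ is. Put $F(B)=\log(1+\gamma B)$. For $B\ge1$, $0<w\le1$ and $a=\gamma(B-1)$,

$$\begin{aligned}F(B)-F((B-1)w)&=\log\Big(1+\frac\gamma{1+a}\Big)-\log\Big(w+\frac{1-w}{1+a}\Big)\\&\le-\log w+\frac{\gamma-(1-w)/2}{1+a}.\end{aligned}$$

Here we used $w+\frac{1-w}{1+a}\ge w\big(1+\frac{1-w}{1+a}\big)$ and $\log(1+x)\ge x/2$ on $[0,1]$.

Given $E_v$ and $B_v$, the triple at $v$ has the optimal law. So the expected decrease of $F$ at $v$ is at most $h(\pi_v)$. The budget at the exit node is less than one, and therefore

$$\mathbf E\sum_{n<N}h(\pi_{Y_{:n}})\ge\log\big(\gamma(k+1)\big)-\log(1+\gamma).$$

Together with (14), this proves Theorem 4.1. ∎

## Appendix E: The corollaries

*Proof of Corollary 4.4.* By the definition of $h_\ell$, $\limsup_kG_\ell(k)/\log k\le1/h_\ell$.

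For the reverse inequality, take a lossless decoder with budget $k$. Attach an independent copy of it at each exit node, and repeat until there are $j$ layers. The result is lossless and has lookahead $\ell$. It has at most $(|\Omega|(k+1))^j$ exit nodes, and fewer tree nodes than exit nodes. No layer reads a row at or below its own exit nodes, so the expected output length is $j\,\mathbf EN$.

Since $G_\ell$ is nondecreasing in the budget,

$$\liminf_{k'\to\infty}\frac{G_\ell(k')}{\log k'}\ge\frac{\mathbf EN}{\log(|\Omega|(k+1))}.$$

The supremum of the right side over $k$ and over decoders is $1/h_\ell$. The values of $h_\ell$ follow from Theorems 4.1 and 4.2 by letting $k\to\infty$. ∎

*Proof of Corollary 4.5.* Now $S_n=\sum_{i\le n}\log(P(Y_i)/Q(Y_i))$ has i.i.d. increments with mean $D>0$ and finitely many values. Lemma A.1 holds with $\psi=0$.

For the upper bound, let the mark of a vertex be the list of tokens at its children. Give the edge to a child with token $y$ the weight $P(y)/Q(y)$. The marks are independent and the weights have mean one.

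Weighting by the product along a path makes its tokens i.i.d. with law $P$. Since $\log(P/Q)$ is not $P$-almost surely constant, the Kolmogorov–Rogozin inequality gives (3). Conditionally on the private randomness, the visited vertices form a walk with lookahead $\ell$, and $L(V_n)=e^{S_n}$ on $\{N>n\}$. Lemma 4.3 gives (10), from which the upper bound follows as in Appendix B.

For the lower bound, run Algorithm 1, keeping repeated prefixes as distinct vertices. When no trial is accepted, emit one token from $P$ and stop. The shape of the tree does not depend on the sampled tokens, and a block at depth $n-1$ reads tokens at depths up to $n+\ell$. This is therefore a sampled-tree decoder with lookahead $\ell$. Lemma 3.1 was proved for fixed rows, and the remaining estimates of Appendix C use only Lemma A.1. They give the same lower bound. ∎
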